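# The Exact Error-Correcting Capacities of Simplex Memory Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simplex memory neural network (SMNN) with error-correcting capacity $t$ retrieves its pattern from every input within Hamming distance $t$ and becomes quiescent on every other input. For a pattern of length $n$ and weight $d$, Ma constructed such a network when $t<d/2-1$. We determine all attainable capacities $t<n$ for every pattern with $d\ge 6$. In Ma's model (synchronous operation, no self-connections, no extra neurons), a symmetric SMNN exists if and only if $t\le d-1$ and $n\ne 2t+1$. It can be chosen to have $O(n(t+1))$ synapses and to converge within six steps. We also determine which capacities the Hebbian weight matrix attains. Without symmetry, every $t\le d-1$ is attained with at most $6n$ synapses, which is optimal up to a constant factor.

**Keywords**—Content-addressable memory, Hopfield network, Error-correcting capacity, Density classification.

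## 1. INTRODUCTION

How many errors can a neural memory correct if it must also reject every input that has one error too many? Ma (1997) introduced the simplex memory neural network (SMNN) as a model of a group of neurons that stores one pattern in this way. For a pattern with $d$ ones among its $n$ components, he proved that a symmetric Hebbian network is an SMNN with capacity $t$ whenever $t<d/2-1$. The largest capacity covered by his theorem is $\lceil d/2\rceil-2$.

Most work on error correction in the networks of Hopfield (1982) asks only that a domain of attraction contain a Hamming ball (Komlós & Paturi, 1988; Floréen & Orponen, 1993). For an SMNN the domain must equal the ball. The closest later work that we know concerns density classification, which is the case $d=n=2t+1$. No binary cellular automaton solves that task on all rings (Land & Belew, 1995). Balbi, Perrot, Rolland and Ruivo (2026) solve it with several families of majority networks on directed graphs in which self-connections are allowed. On the negative side, Auletta, Caragiannis, Ferraioli, Galdi and Persiano (2015) use extremal bisections of undirected graphs to show that sequential majority dynamics can overturn an initial majority.

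This article settles the existence problem for all patterns of weight $d\ge6$ and all $0\le t<n$.

| Weight matrix | An SMNN exists if and only if | Result |
|---|---|---|
| symmetric | $t\le d-1$ and $2t+1\ne n$ | Theorem 1 |
| Ma's Hebbian matrix, any thresholds | $t\le d-1$ and $2t+1\notin[d,n]$ | Theorem 2 |
| not necessarily symmetric | $t\le d-1$ | Theorem 3 |

Thus the largest capacity of a symmetric SMNN is $d-1$, unless $n=2d-1$, when it is $d-2$. This is more than twice Ma's bound.

The main difficulty is the range $d\le 2t+1<n$. For a pattern with at least as many zeros as ones, this is the whole upper half of the possible capacities. We show that in this range some neurons that are quiescent in both stable states must be excited temporarily. Our construction switches them off again by means of one specially coupled pair of neurons.

## 2. THE MATHEMATICAL MODEL AND ITS CAPACITIES

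A network $(W,\theta)$ of $n$ neurons consists of a real $n\times n$ matrix $W$ with zero diagonal and a real threshold vector $\theta$. It operates synchronously on $\{0,1\}^n$ by
$$X\mapsto \operatorname{Sgn}(WX-\theta),$$
where $\operatorname{Sgn}(v)$ is $1$ for $v\ge0$ and $0$ otherwise. The network is *symmetric* if $W$ is. A *synapse* is an ordered pair $(i,j)$ with $w_{ij}\neq0$. Write $O$ for the zero state, and fix a pattern $U\ne O$ of Hamming weight $d$ and an integer $t$ with $0\le t<n$.

**DEFINITION 1** (Ma, 1997). *A network is an SMNN of $U$ with error-correcting capacity $t$ if every initial state within Hamming distance $t$ of $U$ arrives at the stable state $U$, and every other initial state arrives at the stable state $O$.*

It is convenient to describe a state $X$ by its errors. Put
$$A=\{i:u_i=1\},\qquad Z=\{i:u_i=0\},\qquad Y=\{i:x_i\ne u_i\},\qquad e=|Y|,$$
and let $y$ be the indicator vector of $Y$. A prime denotes the value after one step, and $Y(m)$ denotes the state after $m$ steps.

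Lowering the thresholds slightly does not change the dynamics, and it ensures that no component of $WX-\theta$ ever vanishes. With $\sigma_i=1-2u_i$ we have $x_i=u_i+\sigma_iy_i$, so the dynamics becomes
$$i\in Y'\iff \sum_j v_{ij}y_j\ge\eta_i,\qquad v_{ij}=\sigma_i\sigma_jw_{ij},\qquad \eta_i=\sigma_i(\theta-WU)_i. \tag{1}$$
In the same way, every system $(V,\eta)$ with zero diagonal comes from a network $(W,\theta)$. Symmetry, synapses and the absolute values of the weights are preserved. From now on, weights and thresholds refer to $(V,\eta)$.

The pattern $U$ is now $Y=\emptyset$, and $O$ is $Y=A$. Every SMNN satisfies
$$t\le d-1,\qquad\text{and}\qquad e'\le t\iff e\le t\quad\text{for all }Y. \tag{2}$$
Indeed, some state lies outside the ball because $t<n$. Hence $O$ is stable, and so $O$ lies outside the ball too. The second assertion holds because $Y$ and $Y'$ arrive at the same stable state.

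**DEFINITION 2.** *Neuron $i$ is live if $i\in Y'$ for at least one state $Y$.*

The following lemma is our only further obstruction. Its proof maximizes Hopfield's energy over two adjacent Hamming spheres, in the spirit of the bisection argument of Auletta et al. (2015).

**LEMMA 1.** *If a symmetric SMNN with capacity $t$ has $n\ge2t+1$ neurons, then at least $2t+2$ of them are live.*

*Proof.* Suppose that there are $\nu\le2t+1$ live neurons. Since $A$ is stable, $\nu\ge d\ge t+1$. Choose a set $G$ of $g=2t+1-\nu\le t$ neurons that are not live. This is possible because $n\ge 2t+1$.

We may assume that $f_i(Y)=\sum_jv_{ij}y_j-\eta_i$ never vanishes. Define
$$\mathcal E(Y)=\sum_{i\in Y}\eta_i-\sum_{\{i,j\}\subseteq Y}v_{ij}.$$
Because $V$ is symmetric with zero diagonal, inserting $i$ into $Y$ changes $\mathcal E$ by $-f_i(Y)$, and deleting $i$ from $Y$ changes it by $f_i(Y)$. Among the sets of size $t$ or $t+1$ that consist of $G$ and some live neurons, let $Y$ maximize $\mathcal E$.

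If $e=t$, then $f_i(Y)>0$ for every live $i\notin Y$, so $e'\ge\nu-(t-g)=t+1$. If $e=t+1$, then $f_i(Y)<0$ for every live $i\in Y$, so $e'\le\nu-(t+1-g)=t$. Both conclusions contradict (2). □

We now construct two networks, assuming $d\ge6$ and $t\le d-1$.

**Network I** (for $d\ge2t+2$ or $n\le2t$). This is a modification of Ma's network. If $d\ge 2t+3$, let $H$ be any subset of $A$ with at least $2t+3$ elements. Otherwise let $H=A$. For $i\neq j$, set $v_{ij}=1$ if $i$ or $j$ lies in $H$, and $v_{ij}=0$ if not. The neurons of $Z$ have threshold $n$, so they are not live. The thresholds on $A$ are as follows.

- (a) If $d\ge2t+3$, all are $t+1$.
- (b) If $d=2t+2$, one neuron $r$ has threshold $t$ and the others have $t+1$.
- (c) If $n\le2t$, all are $t$, except that one neuron has threshold $t+1$ when $d=2t$.

**Network II** (for $d\le2t+1<n$). Here $t\ge3$. Put
$$c=2t+1-d,\qquad \ell=d-1-t,$$
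so that $c,\ell\ge0$, $c+\ell=t$ and $|Z|\ge c+1$. Since $d\ge6$,
$$\ell\le1\ \Longrightarrow\ t\ge4\text{ and }c\ge3. \tag{3}$$
Choose partitions $A=H\cup\{p\}$ and $Z=\{q\}\cup J\cup D$ with $|J|=c$. Then $|H|=t+\ell$ and $|H\cup J|=2t$. Choose a neuron $r\in H$. If $\ell\ge2$, choose a second neuron $s\in H$. If $\ell\le 1$, there is no neuron $s$, and $\{s\}$ is read as empty.

Let $M=8n$, $K=Mn$ and $L=(M-3)t+1$. The weights between distinct neurons are given by the symmetric table

| | $H$ | $p$ | $q$ | $J$ | $D$ |
|---|---|---|---|---|---|
| $H$ | $M$ | $M-1$ | $M-3$ | $M-4$ | $M-4$ |
| $p$ | $M-1$ | | $-L$ | $1$ | $1$ |
| $q$ | $M-3$ | $-L$ | | $K$ | $K$ |
| $J$ | $M-4$ | $1$ | $K$ | $M-4$ | $M-4$ |
| $D$ | $M-4$ | $1$ | $K$ | $M-4$ | $0$ |

For a state $Y$, write
$$b=|Y\cap H|,\qquad z=|Y\cap(J\cup D)|,\qquad \varphi=y_p+3y_q+4(z-c),$$
so that $e=b+y_p+y_q+z$. Put $\tau_r=4n$, $\tau_s=-4n$, and $\tau_i=0$ for all other $i\in H$. The neurons of $D$ receive thresholds so large that they are not live. The other thresholds are fixed by the following conditions for membership in $Y'$:
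$$i\in H:\qquad M(e-y_i-t)-\varphi+\tau_i\ge1, \tag{4}$$
$$p:\qquad (M-1)(b-\ell)+(z-c)-Ly_q\ge0, \tag{5}$$
$$q:\qquad (M-3)(b-\ell)+K(z-c)-Ly_p\ge0, \tag{6}$$
$$j\in J:\qquad (M-4)(b+z-y_j-t+1)+(y_p-1)+K(y_q-1)\ge0. \tag{7}$$
In each condition, the coefficients of $y$ are those in the corresponding row of the table, and the neuron's own state cancels or is absent.

**THEOREM 1.** *Let $U\in\{0,1\}^n$ have weight $d\ge6$, and let $0\le t<n$. A symmetric SMNN of $U$ with error-correcting capacity $t$ exists if and only if*
$$t\le d-1\qquad\text{and}\qquad n\ne2t+1.$$
*In that case there is one that has at most $(4t+6)n$ synapses, has integer weights of absolute value at most $8n^2$, and reaches its stable state within six steps from every initial state.*

*Proof.* The two conditions are necessary by (2) and Lemma 1. If they hold, one of Networks I and II is defined. Take $|H|=2t+3$ in I(a). Then, in each network, every synapse has an end in a fixed set of at most $2t+3$ neurons. This gives the bound on synapses, and the bound on weights is immediate. It remains to check the dynamics.

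**Dynamics of Network I.** A neuron $i\in H$ receives the input $e-y_i$. The states $\emptyset$ and $A$ are stable in all three cases.

(a) If $e\le t$, then $Y'=\emptyset$. If $e=t+1$, then $H\setminus Y\subseteq Y'$, and if $e\ge t+2$, then $H\subseteq Y'$. So $e\geq t+1$ implies $|Y'\cap H|\ge t+2$, and hence $Y''=A$.

(b) Here $t\ge2$. If $e\le t$, then $Y'\subseteq\{r\}$ and $Y''=\emptyset$. If $e\ge t+2$, then $Y'=A$. If $e=t+1$, then $Y'=(A\setminus Y)\cup\{r\}$. This set contains $r$ and has at least $t+1$ elements, and it has at least $t+2$ if $r\in Y$. Therefore $e''\ge t+2$ and $Y(3)=A$.

(c) Here $t\ge3$. Let $A_0$ be the set of neurons with threshold $t$, so that $|A_0|\le2t-1$. If $e\ge t+1$, then $A_0\subseteq Y'$. Either $A_0=A$ or $|A_0|=2t-1\ge t+2$, so $Y''=A$. If $e<t$, then $Y'=\emptyset$. If $e=t$, then $Y'=A_0\setminus Y$ has at most $n-t\le t$ elements. If it has exactly $t$, then $Y''=A_0\setminus Y'$ has fewer than $t$. Hence $Y(3)=\emptyset$.

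**One step of Network II.** Call a state *low* if $\varphi<0$ and *high* otherwise. A state is high exactly when $z\ge c$, or when $z=c-1$ and $y_p=y_q=1$. In particular,
$$Y\text{ low}\ \Longrightarrow\ z<c\ \text{ and }\ b\ge e-c. \tag{8}$$
We use the following consequences of (4)–(7).

- **(H)** A neuron $i\in H$ lies in $Y'$ if $e-y_i>t$, and does not if $e-y_i<t$. When $e-y_i=t$, it lies in $Y'$ always if $i=r$, never if $i=s$, and otherwise exactly if $Y$ is low.
- **(P1)** If $H\subseteq Y$, then $p\in Y'$.
- **(P2)** Let $y_q=0$. If $b>\ell$, or if $b=\ell$ and $z\ge c$, then $p\in Y'$.
- **(P3)** If $b\le\ell$ and $z<c$, then $p\notin Y'$.
- **(Q1)** If $y_p=0$, $z=c$ and $b\ge\ell$, then $q\in Y'$.
- **(Q2)** If $z<c$, or if $z=c$ and $y_p=1$, then $q\notin Y'$.
- **(J)** A neuron $j\in J$ lies in $Y'$ exactly if $y_q=1$ and $e-y_j\ge t+1$.

Property (H) follows from $|\varphi|<4n=M/2$. For (P1), the left side of (5) is at least $(M-1)t-c-L=2t-1-c\ge0$. Properties (P2), (P3) and (Q1) are read off directly. Property (Q2) follows from $(M-3)(b-\ell)\le(M-3)t<\min(K,L)$. Finally, (7) fails when $y_q=0$, by the choice of $K$. When $y_q=1$, it is equivalent to $b+z-y_j+y_p\ge t$. This gives (J).

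**Initial states with $e\le t$.** We first show that $e'\le t$. By (H) and (J), $Y'$ does not meet $J\cup D\cup\{s\}$. If $e<t$ or $Y$ is high, then
$$Y'\subseteq\{r,p,q\}, \tag{9}$$
so $e'\le3\le t$. If $e=t$ and $Y$ is low, then $b\ge\ell$ and $z<c$ by (8). Thus (H), (Q2) and (P3) give
$$Y'\cap H=H\setminus(Y\cup\{s\}),\qquad q\notin Y',\qquad p\notin Y'\ \text{ if }b=\ell. \tag{10}$$
Since $|H\setminus Y|=t+\ell-b$, again $e'\le t$. So the orbit stays in the ball, and from time 1 on it has $z=0$ and avoids $s$.

Suppose that $c=0$. Then every state is high, so $Y(1)\subseteq\{r,p,q\}$. Any subset of $\{r,p,q\}$ has $b\le1<\ell$, $z=c$ and $e-y_r\le2<t$. By (5), (6), (H) and (9), it is mapped to $\emptyset$. Hence $\emptyset$ is stable and $Y(2)=\emptyset$.

Suppose that $c\ge1$. By (Q2), from time 2 on the states are subsets of $A\setminus\{s\}$, and so they are low. Consider such a state. If $e<t$, then $Y'\subseteq\{p\}$. If $e=t$, then $b\ge t-1$, and (10) gives $e'<t$ as follows.

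- If $\ell\le1$, then $e'\le(t+\ell-b)+1\le3<t$ by (3).
- If $\ell\ge2$, then $|Y'\cap H|=t-1-(b-\ell)$, and $p\in Y'$ only if $b>\ell$.

Hence $|Y(3)|<t$ and $Y(4)\subseteq\{p\}$. By (P3), every subset of $\{p\}$ is mapped to $\emptyset$. So $\emptyset$ is stable and $Y(5)=\emptyset$.

**Initial states with $e\ge t+1$.** Call such a state *full* if $H\subseteq Y$. We consider four cases.

*(1) $Y$ is full.* We claim that $A\subseteq Y'$. We have $p\in Y'$ by (P1). If $e\ge t+2$, then $H\subseteq Y'$ by (H). If $e=t+1$, then $\ell\le1$ and $z\le1$. So there is no neuron $s$, the state is low by (3), and again $H\subseteq Y'$.

All later states therefore contain $A$ and are full. They have $y_p=1$ and $z\le c$. By (Q2), $q$ is absent from time 2 on. By (J), the neurons of $J$ are absent from time 3 on. Thus $Y(m)=A$ for all $m\ge3$.

*(2) $e\ge t+2$.* We claim that $Y'$ is full. By (H), $H\subseteq Y'$, which suffices if $\ell\ge1$. If $\ell=0$, then $c=t$, and one more element is needed. If $y_q=1$, then $J\subseteq Y'$ by (J). If $y_q=0$, then either $b>0$, or $b=0$ and $z\ge c$. In both situations $p\in Y'$ by (P2).

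*(3) $e=t+1$ and $Y$ is low.* By (H), $H\setminus\{s\}\subseteq Y'$. By (8), $b>\ell$ and $J\not\subseteq Y$. If $y_q=0$, then $p\in Y'$ by (P2). If $y_q=1$, then $J\setminus Y\subseteq Y'$ by (J). So $Y'$ has an element outside $H$. It follows that $Y'$ is full if $\ell\le1$, and that $e'\ge t+\ell\ge t+2$ if $\ell\ge2$.

*(4) $e=t+1$ and $Y$ is high.* We claim that
$$|Y'\setminus(H\cap Y)|\ge t+1. \tag{11}$$

First let $y_q=0$. Then $z\ge c$, so $b=t+1-y_p-z\le\ell+1$. By (H), the $t+\ell-b$ neurons of $H\setminus Y$ lie in $Y'$. This proves (11) if $b<\ell$. If $b=\ell$, then (P2) supplies the one missing element, $p$. If $b=\ell+1$, then $y_p=0$ and $z=c$, and (P2) and (Q1) supply the two missing elements, $p$ and $q$.

Now let $y_q=1$. By (H) and (J), $Y'$ contains $(H\cup J)\setminus Y$. This set has
$$2t-(b+z-|Y\cap D|)=t+y_p+|Y\cap D|$$
elements. This proves (11) unless $y_p=0$ and $Y\cap D=\emptyset$. In that situation $z\le c$ and the state is high, so $z=c$ and $b=\ell$. Then (Q1) supplies $q$, and (11) is proved.

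By (H) we also have $r\in Y'$. Hence $e'\ge t+1$, and $e'\ge t+2$ if $r\in Y$.

We now combine the cases. For any initial state with $e\ge t+1$, the state $Y(1)$ has at least $t+1$ elements, and it contains $r$ by (H). By cases (2)–(4), $Y(2)$ is full or has at least $t+2$ elements. By cases (1) and (2), $Y(3)$ is full. By case (1), $Y(m)=A$ for all $m\ge 6$. □

The argument for I(a) does not use $d\ge6$, so it covers Ma's range for every weight. Theorem 1 itself needs some restriction on $d$. For example, let $A=\{1,2\}$ and $t=1$. The stability of $A$ and the zero diagonal imply that the image of $\{1\}$ contains $2$, and vice versa. By (2), the states $\{1\}$ and $\{2\}$ then form a cycle, so no SMNN exists for any $n$.

## 3. THE BIOLOGICAL DISCUSSION OF THE CAPACITIES

Two questions arise when an SMNN is viewed as a biological network: whether its weights can be learned by a Hebbian rule, and how many synapses it needs.

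### A. The Reach of Hebbian Learning

In Ma's learning model, repeated presentation of $U$ produces the matrix whose entries for $i\ne j$ are
$$w_{ij}=\begin{cases}1&\text{if }u_i=u_j=1,\\-1&\text{if }u_i\ne u_j,\\0&\text{if }u_i=u_j=0.\end{cases} \tag{12}$$
The capacity is then regulated by the thresholds. The next theorem gives the exact limits of this regulation, even if each neuron may have its own threshold.

**THEOREM 2.** *Let $d\ge6$ and $0\le t<n$. Some threshold vector makes (12) an SMNN of $U$ with capacity $t$ if and only if $t\le d-1$ and $2t+1\notin[d,n]$.*

*Proof.* Under (1), the matrix (12) becomes the matrix of Network I with $H=A$. Sufficiency was therefore proved above.

Conversely, $t\le d-1$ by (2). A neuron of $Z$ receives the input $|Y\cap A|$, which is largest at $Y=A$. Since $A$ is stable, this neuron is not live. So at most $d$ neurons are live, and Lemma 1 excludes $d\le2t+1\le n$. □

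More generally, Lemma 1 shows that when $d\le2t+1<n$, every symmetric SMNN has at least $2t+2-d$ live neurons in $Z$. These neurons are quiescent in both $U$ and $O$, yet each is excited in response to some input. Network II uses exactly this minimum number, namely $q$ and the neurons of $J$.

### B. The Economy of One-Way Synapses

Biological synapses need not be reciprocal. Without symmetry the exception $n=2t+1$ disappears, and linearly many synapses suffice for every capacity, at the price of slower retrieval.

We start from an idea in the "complete cycle" network of Balbi et al. (2026). There, one node reads the whole network, itself included, and sends the majority value along a path. We replace that node by four neurons without self-connections, and we add a gate that handles the zeros of the pattern.

Number the neurons so that $A=\{1,\dots,d\}$. Let $C=\{1,2,3,4\}$, $a=|Y\cap C|$ and $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(1,2,2,3)$. The conditions for membership in $Y'$ are
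$$\begin{aligned}
i\in C:&\quad 4(e-y_i-t)+(a-y_i)-\gamma_i\ge0,\\
i=5:&\quad 3y_n+a\ge4,\\
i=d+1\ (\text{if }d<n):&\quad (d-1)y_d-(y_1+\dots+y_{d-1})\ge1,\\
\text{any other }i:&\quad y_{i-1}\ge1.
\end{aligned} \tag{13}$$

**THEOREM 3.** *Let $d\ge6$ and $0\le t<n$. An SMNN of $U$ with capacity $t$, not necessarily symmetric, exists if and only if $t\le d-1$. In that case (13) is such a network. It has at most $6n$ synapses and converges within $n$ steps. Every SMNN has at least $n$ synapses.*

*Proof.* Necessity is part of (2). For each $j$ there are states of sizes $t$ and $t+1$ that differ only at $j$. By (2) their images differ, so some synapse leaves $j$. This proves the lower bound. The network (13) has zero diagonal and at most $4(n-1)+5+(n-5)+(d-1)\le6n$ synapses.

The rules (13) act as follows. A neuron $i\in C$ lies in $Y'$ exactly if $e-y_i>t$, or if $e-y_i=t$ and $a-y_i\ge\gamma_i$. Neuron 5 takes the value $0$ if $a=0$, the value $1$ if $a=4$, and the value $y_n$ otherwise. Neuron $d+1$ copies $y_d$ unless $A\subseteq Y$, in which case it takes the value $0$.

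So, while $0<a<4$, the values on $5,\dots,n$ rotate cyclically, and $k=t+1-(e-a)$ is constant. Note that $e\ge t+1$ exactly if $a\ge k$.

Consider the evolution of $S=Y\cap C$ with $k$ held fixed. We claim that within three steps $S$ settles at $C$ if initially $a\ge k$, and at $\emptyset$ otherwise.

- For $k\le0$ and for $k\ge5$, one step suffices.
- For $k=1$, a neuron lies in $S'$ exactly if $S$ contains another neuron. The claim follows.
- For $k=2$, neuron 1 needs one other element of $S$, and the other neurons need two. If $a\le1$, then $S'\subseteq\{1\}$ and $S''=\emptyset$. If $a\ge3$, then $S'=C$. If $a=2$, then $S'=(C\setminus S)\cup\{1\}$, so the size reaches at least 3 within two steps.
- The cases $k=3$ and $k=4$ become the cases $k=2$ and $k=1$ on complementing $S$ and reversing the order of the four neurons.

The claim also implies that this evolution preserves the truth value of $a\ge k$. Hence within three steps the actual network reaches a state with $a\in\{0,4\}$, and this state is in the ball exactly if the initial state was.

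If $a=4$ and $e\le t$, then $a'=0$ and $e'\le e-3$. If $a=0$ and $e\ge t+1$, then $a'=4$ and $e'\ge e+3$. So by time 4 one of the following cases holds.

*(1) $a=0$ and $e\le t$.* Then $a'=0$, and a zero enters at neuron 5 while the other values shift. Thus $e'\le e$, and the case persists. After $n-4$ further steps the state is $\emptyset$, and it remains so.

*(2) $a=4$ and $e\ge t+1$.* Then $a'=4$, and a one enters at neuron 5. If $A\not\subseteq Y$, the other values shift, so $e'\ge e$. If $A\subseteq Y$, then $A\subseteq Y'$, so $e'\ge d\ge t+1$. Thus the case persists. After $d-4$ further steps, $A\subseteq Y$ holds permanently. Zeros then enter at neuron $d+1$ (if $d<n$). After $n-d$ more steps the state is $A$, and it remains so. □

## 4. CONCLUSION

For patterns of weight at least six, we have determined every attainable error-correcting capacity of an SMNN with Hebbian, symmetric or arbitrary weights. With arbitrary weights, the only requirement is that the quiescent state lie outside the ball. Symmetry excludes only the further case $2t+1=n$, whereas the Hebbian matrix excludes the whole range $d\le2t+1\le n$. We have not classified the patterns of weight at most five, nor determined the least number of synapses of a symmetric SMNN.

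## REFERENCES

Auletta, V., Caragiannis, I., Ferraioli, D., Galdi, C., & Persiano, G. (2015). Minority becomes majority in social networks. In *Web and Internet Economics (WINE 2015)*. arXiv:1402.4050.

Balbi, P. P., Perrot, K., Rolland, M., & Ruivo, E. (2026). Non-trivial automata networks do exist that solve the global majority problem with the local majority rule. arXiv:2603.19472.

Floréen, P., & Orponen, P. (1993). Attraction radii in binary Hopfield nets are hard to compute. *Neural Computation*, 5, 812–821.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences USA*, 79, 2554–2558.

Komlós, J., & Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks*, 1, 239–250.

Land, M., & Belew, R. K. (1995). No perfect two-state cellular automata for density classification exists. *Physical Review Letters*, 74, 5148–5150.

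Ma, J. (1997). Simplex memory neural networks. *Neural Networks*, 10, 25–29.
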